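# Are Bias-Free ReLU Networks Still Effectively Linear with Two Outputs?

Claude

*Autonomous unpublished manuscript*

## Abstract

On symmetric data, a two-layer bias-free ReLU network with one output learns like a linear network. We show that this equivalence breaks down with two outputs. For every (leaky) ReLU activation, we construct an exactly symmetric dataset of ten points, with a linear target, on which wide networks trained from small Gaussian weights converge to a spurious local minimum with probability tending to one. The ReLU network ends by outputting zero on half of the data, whereas the linear network fits all of it. At initialization scale $\varepsilon$, the failure persists up to a width polynomial in $1/\varepsilon$. The result is sharp in three respects: one output never fails in this way, a larger polynomial width always suffices, and no local minimum away from the ReLU kinks has higher loss. For leaks close to one, the failure occurs on an open set of symmetric datasets with linear targets.

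## 1 Introduction

Linear networks are among the few models whose feature learning can be solved, so it is valuable to know which nonlinear networks inherit their behavior. Zhang, Saxe and Latham (2025) identified one such family. If the input distribution is even and the scalar target is odd, a two-layer bias-free (leaky) ReLU network follows a rescaled linear network. Their theorem assumes rank-one initial weights whose positive and negative parts have equal norms. They motivate the first property by small initialization and the second by large width.

Much of the theory of linear networks, including stage-like learning, concerns vector outputs (Saxe et al., 2014). There is good reason to expect the equivalence to extend to that setting. The underlying algebra does not depend on the number of outputs, and the equivalence remains exact when neurons are initialized in opposite pairs.

We show that the extension is false for random initialization. The imbalance between positive and negative neurons, of order $H^{-1/2}$ at width $H$, is harmless with one output. With two, it can be amplified until all neurons have the same activation pattern. Our contributions are as follows.

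- Section 3.1 constructs a symmetric dataset with a linear target that is not learned unless the width exceeds $\varepsilon^{-\gamma}$, for a constant $\gamma>0$. For leaks close to one, it gives an open set of such datasets.
- Section 3.2 shows that the final loss, the polynomial order of the width and the number of outputs in this example cannot be improved.

### 1.1 Related Work

Hajjar and Chizat (2023) proved that infinitely wide bias-free ReLU networks with symmetric initialization remain linear on odd targets. Lyu et al. (2021) proved convergence to a linear classifier on symmetric separable data from small initialization. Boursier and Flammarion (2025b) and Tinaz et al. (2026) analyzed the learning of scalar linear targets. Tinaz et al. also report experiments with several outputs in which neurons converge to opposite pairs. Our example shows that symmetry of the data and linearity of the target do not guarantee that outcome.

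The closest negative result is that of Boursier and Flammarion (2025a). On three asymmetric points with nonlinear labels, their ReLU network converges to the least squares linear fit, even at infinite width. They note that their theorem is specific to ReLU and suggest that leaky networks can also fail. Holzmüller and Steinwart (2022) likewise exhibit convergence to linear regression. In our example linear regression is exact, the network does strictly worse, and every leak is covered.

Spurious minima are known to exist in teacher–student landscapes (Safran and Shamir, 2018), including at arbitrary width (Zimmermann et al., 2026). Our concern is whether training reaches them. Width lower bounds caused by amplified sampling noise appear, in another setting, in arXiv:2612.44103.

We use several existing ideas: early alignment (Maennel et al., 2018), balancedness (Du et al., 2018), limiting orbits that leave the origin (Li et al., 2021; Jacot et al., 2021), and reduction of a wide network to two neurons (Lyu et al., 2021).

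## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\langle\cdot\rangle$ for the dataset average. Constants $C$ may change between lines and never depend on $H$ or $\varepsilon$.

### 2.1 Networks and Data

The network has neurons $\theta_h=(a_h;w_h)\in\mathbb R^k\times\mathbb R^D$ and computes
$$f(x)=W_2\sigma(W_1x)=\sum_{h=1}^H a_h\sigma(w_h^\top x),\qquad \sigma(z)=\max(z,\alpha z),\quad \alpha\in[0,1).$$
As in Zhang et al. (2025), a layer with $N$ parameters is initialized with independent $\mathcal N(0,\varepsilon^2/N)$ entries.

The loss is $\mathcal L=\frac12\langle|f(x)-y|^2\rangle$, and $\mathcal L_0=\frac12\langle|y|^2\rangle$ is its value at the origin. A *trajectory* is an absolutely continuous solution of $\dot\theta\in-\partial\mathcal L(\theta)$, where $\partial$ is the Clarke subdifferential. The loss is non-increasing along trajectories (Davis et al., 2020).

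A dataset is *symmetric* if it consists of pairs $\pm(x_\mu,y_\mu)$. This is Condition 3 of Zhang et al. (2025). We put $\Sigma=\langle xx^\top\rangle$ and $\beta=\langle yx^\top\rangle$, and write $s_1\ge s_2\ge\cdots$ for the singular values of $\beta$.

### 2.2 Odd and Even Parts

Let $\rho=\frac{1-\alpha}{1+\alpha}$ and $\omega=1+\rho^2$. After rescaling weights and time by constants, we may take $\sigma(z)=z+\rho|z|$. Define
$$M=\sum_h a_hw_h^\top,\qquad g(x)=\sum_h a_h|w_h^\top x|,\qquad G=\beta-M\Sigma .$$
On symmetric data,
$$\mathcal L=\tfrac12\langle|Mx-y|^2\rangle+\tfrac{\rho^2}{2}\langle|g(x)|^2\rangle. \tag{1}$$
Hence, at almost every time,
$$\dot a_h=Gw_h-\rho^2\langle g(x)|w_h^\top x|\rangle,\qquad 
\dot w_h=G^\top a_h-\rho^2\langle a_h^\top g(x)\,\pi_h(x)\,x\rangle, \tag{2}$$
where $\pi_h(x)$ is the sign of $w_h^\top x$, or some number in $[-1,1]$ if $w_h^\top x=0$. Setting $\rho=0$ gives the linear network.

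Equation (2) conserves $|a_h|^2-|w_h|^2$ and is invariant under $\theta\mapsto-\theta$. It also gives $\frac{d}{dt}|\theta|^2\le4\operatorname{tr}(\beta^\top M)\le2s_1|\theta|^2$, so
$$|\theta(t)|\le e^{s_1t}|\theta(0)|. \tag{3}$$
Finally, suppose that $y=Bx$ and that all neurons have the same signs on the data. Then $|g(x)|=|Mx|$, and
$$\mathcal L=\tfrac\omega2\langle|(M-B/\omega)x|^2\rangle+\tfrac{\rho^2}{\omega}\mathcal L_0,\qquad \frac{\rho^2}{\omega}=\frac{(1-\alpha)^2}{2(1+\alpha^2)}. \tag{4}$$

## 3 Learning Dynamics with Vector Outputs

### 3.1 Failure on a Symmetric Dataset

**Theorem 1.** *For every $\alpha\in[0,1)$ there are $\gamma>0$ and a symmetric dataset of ten points in $\mathbb R^3$, with $\Sigma\succ0$ and linear target $y=Bx\in\mathbb R^2$, such that the following holds. With probability tending to one as $H\to\infty$, uniformly over all $\varepsilon$ with $H\le\varepsilon^{-\gamma}$, every trajectory converges to a local minimum with*
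$$\mathcal L=\frac{(1-\alpha)^2}{2(1+\alpha^2)}\,\mathcal L_0 .$$
*The limiting network outputs $\frac{1+\alpha}{1+\alpha^2}y$ on five of the points and $\frac{\alpha(1+\alpha)}{1+\alpha^2}y$ on the five opposite points.*

Four neurons suffice to represent the target exactly. The loss of the linear network, started from the same weights, tends to zero almost surely (Appendix D).

**The dataset.** Let $K$ be a large absolute constant, and set
$$B=\begin{pmatrix}1&K^2&0\\0&0&K^6\end{pmatrix},\qquad 
x^\circ_{1,2}=(\pm\sqrt2,\,0,\,K^{-3}),\qquad x^\circ_{3,4}=(0,\,\pm\sqrt2K^{-2},\,K^{-3}).$$
We call these four pairs the *base dataset*. Its statistics are
$$\Sigma=\operatorname{diag}(1,K^{-4},K^{-6}),\qquad \beta=\begin{pmatrix}1&K^{-2}&0\\0&0&1\end{pmatrix},\qquad s_1>s_2=1 .$$
We add a small fifth pair and adjust the other four:
$$x_5=\kappa(\xi,1),\qquad x_\mu=\big(\Sigma-\tfrac14x_5x_5^\top\big)^{1/2}\Sigma^{-1/2}x_\mu^\circ\quad(\mu\le4). \tag{5}$$
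The vector $\xi\in\mathbb R^2$ and the number $\kappa>0$ are chosen in Appendix B, independently of $H$ and $\varepsilon$. We give each pair weight $1/4$, so that $\Sigma$ and $\beta$ are unchanged. By homogeneity, this equals uniform weighting after all points are multiplied by $\sqrt5/2$.

The proof is in Appendix B. It follows training through four stages.

1. The neurons collapse into two opposite groups, whose squared norms differ by a fraction of order $H^{-1/2}$.
2. While the first output is learned, the hyperplanes of the groups rotate across $x_5$ at slightly different times. In between, both groups lie on the same side of $x_5$. Both receive the same displacement, of order $1/H$, in the third input coordinate.
3. The network approaches the saddle at which only the first output is fitted. There the displacement is amplified in time $O(\log H)$. If $H\le\varepsilon^{-\gamma}$, the groups have no time to split.
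4. Both groups turn toward the same side of the data, and the network minimizes (4).

The phenomenon does not in general require the block structure of $\Sigma$ and $B$.

**Theorem 2.** *There is $\alpha_0<1$ such that, for each $\alpha\in(\alpha_0,1)$, the conclusion of Theorem 1 holds for all $(x_1,\dots,x_5,B)$ in a nonempty open set, with $\gamma$ depending on the dataset.*

The proof is in Appendix C.

### 3.2 Sharpness

The loss in Theorem 1 is as high as it can be.

**Proposition 3.** *Consider a symmetric dataset with $n$ pairs and a linear target, and let $H>(k-1)2^n$. Every local minimum at which no pre-activation vanishes has $\mathcal L\le\frac{(1-\alpha)^2}{2(1+\alpha^2)}\mathcal L_0$.*

Neither the restriction on the width nor the second output can be removed.

**Theorem 4.** *Consider a symmetric dataset with $\Sigma\succ0$, $\beta\ne0$ and any number of outputs. Let $\mathcal L^*$ be the least squares loss. For each $\delta>0$ there is $\Gamma$ such that the following holds. With probability tending to one as $H\to\infty$, uniformly over $\varepsilon\le\frac12$ with $H\ge\varepsilon^{-\Gamma}$, every trajectory has limiting loss at most $\mathcal L^*+\delta$. If $k=1$, the condition $H\ge\varepsilon^{-\Gamma}$ can be dropped.*

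Both proofs are in Appendix D. The scalar case is the behavior predicted by Zhang et al. (2025), and we include it for comparison. On the dataset (5), the width needed to reach a small fixed loss with high probability is therefore $\varepsilon^{-\Theta(1)}$. Either output alone is learned at a width independent of $\varepsilon$.

## 4 Discussion

### 4.1 Implication for the Linear Description

Our results are consistent with Theorem 8 of Zhang et al. (2025), and they mark its boundary. With two outputs, the limits of small initialization and large width do not commute. On our dataset, taking $H\to\infty$ first gives zero loss. Taking $\varepsilon\to0$ first leaves a ReLU network with half of its initial loss.

The cause is sampling noise in the initialization. Five Gaussian neurons together with their five negatives reach zero loss almost surely, at every $\varepsilon$ (Appendix D).

### 4.2 Limitations

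We treat gradient flow with square loss. The exponents $\gamma$ and $\Gamma$ do not match, and we have not optimized the conditioning of the example. For $\alpha\le\alpha_0$, including ReLU, the construction uses exactly uncorrelated input blocks, and we do not claim an open set of datasets.

## A Useful Lemmas

### A.1 Orbits Leaving an Equilibrium

We use the following standard form of the strong unstable manifold theorem.

**Lemma 5.** *Let $z_*$ be a critical point of a polynomial $F$. Suppose that the largest eigenvalue $\lambda$ of $A=-\nabla^2F(z_*)$ is positive, and let $Ar=\lambda r$. Exactly one solution of $\dot z=-\nabla F(z)$ satisfies*
$$z(t)=z_*+e^{\lambda t}r+O(e^{2\lambda t})\qquad(t\to-\infty).$$
*Near $-\infty$, the function $\varphi=e^{-\lambda t}(z-z_*)$ depends smoothly on $r$ in the supremum norm. Each $z(t)$ depends continuously on $(F,z_*,r)$.*

*Proof.* Let $N$ be the nonlinear part of the vector field at $z_*$. Since $\|e^{(A-\lambda)t}\|\le1$ for $t\geq0$, the map
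$$\varphi\mapsto r+\int_{-\infty}^t e^{(A-\lambda)(t-t')}e^{-\lambda t'}N(e^{\lambda t'}\varphi(t'))\,dt'$$
is a contraction on a ball of bounded functions on $(-\infty,-T]$ when $T$ is large. This gives existence and the dependence on parameters. Near $z_*$, the distance between two solutions grows at exponential rate at most $3\lambda/2$. Two solutions at distance $O(e^{2\lambda t})$ as $t\to-\infty$ therefore coincide. ∎

### A.2 Normalized Neurons

Given fixed *masses* $m_h>0$ with sum one, put $z_h=\theta_h/\sqrt{m_h}$. By homogeneity the $z_h$ satisfy (2), with $M$ and $g$ replaced by mass-weighted averages. Estimates in the norm $\max_h|z_h|$ are therefore independent of $H$.

We say that $\theta$ is *$\delta$-close* to a pair $(z_+,z_-)$ if there are masses and labels $\iota(h)\in\{+,-\}$ such that
$$\max_h|z_h-z_{\iota(h)}|\le\delta,\qquad \Big|\sum_{\iota(h)=+}m_h-\tfrac12\Big|\le\delta .$$
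A trajectory is *trapped* if it converges to a point where $M=B/\omega$ and all $w_h^\top x_\mu>0$. By (4), that point is a local minimum with the loss and outputs stated in Theorem 1.

**Lemma 6.** *Let $k=2$ and $y=Bx$, with $\Sigma\succ0$. Suppose that $a_+,a_-$ are linearly independent and that $w_\pm^\top x_\mu\ge\eta|x_\mu|>0$ for all $\mu$. There is $\delta>0$ such that, if*
$$\big|\tfrac12(a_+w_+^\top+a_-w_-^\top)-B/\omega\big|\le\delta,$$
*then every trajectory starting $\delta$-close to the pair $(a_\pm;w_\pm)$ is trapped. For a fixed pair and fixed $\eta$, the number $\delta$ is uniform in $H$, in $\rho\in[0,1]$, and locally in $\Sigma$.*

*Proof.* While all $z_h$ remain in a small fixed neighborhood of the pair, (4) holds and $W_2W_2^\top\succeq I/C$. Let $E$ be the first term of (4). Then
$$\dot E\le-|\nabla_{W_1}\mathcal L|^2\le-E/C,\qquad |\dot z_h|\le C\sqrt E .$$
Each $z_h$ thus travels at most $C\sqrt{E(0)}\le C\delta$. For small $\delta$, it stays in the neighborhood and converges. ∎

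### A.3 Two Neurons

For a network with two neurons $\theta_\pm$, we use the orthogonal coordinates $Z=(\bar\theta,\tilde\theta)$ defined by $\theta_\pm=(\tilde\theta\pm\bar\theta)/\sqrt2$. We identify $Z$ with the normalized pair $z_\pm=\tilde\theta\pm\bar\theta$. Expanding $|g|^2$ in (1) gives
$$\mathcal L=\mathcal L_{\rm sm}-\tfrac{\rho^2}2(|\bar a|^2-|\tilde a|^2)\big\langle[(\tilde w^\top x)^2-(\bar w^\top x)^2]_+\big\rangle, \tag{6}$$
$$\mathcal L_{\rm sm}=\tfrac12\big\langle|(\bar a\bar w^\top+\tilde a\tilde w^\top-B)x|^2\big\rangle+\tfrac{\rho^2}2\big\langle|(\bar a\tilde w^\top+\tilde a\bar w^\top)x|^2\big\rangle .$$

The gradient flow of the polynomial $\mathcal L_{\rm sm}$ is the *smooth flow*. It depends on the data only through $\Sigma$ and $B$. The neurons are *opposed* on $x$ if $|\tilde w^\top x|<|\bar w^\top x|$. While they are opposed on all data, the network follows the smooth flow.

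Both flows conserve $|a_\pm|^2-|w_\pm|^2$. Orbits leaving the origin therefore lie on the *balanced manifold* $|a_\pm|=|w_\pm|$.

## B Proof of Theorem 1

Write $\bar\theta=(p,\bar q;c,\bar d)$ and $\tilde\theta=(\tilde p,q;\tilde c,d)$, with $c,\tilde c\in\mathbb R^2$. Put $Y=(\bar q,\bar d,q,d)$, $b=(1,K^2)$ and $\hat\Sigma=\operatorname{diag}(1,K^{-4})$. The function $\mathcal L_{\rm sm}$ is invariant under each of $Y\mapsto-Y$ and $\tilde\theta\mapsto-\tilde\theta$.

### B.1 The Linear Orbit

Let $r$ be the unit top eigenvector of $A_0=\left(\begin{smallmatrix}0&\beta\\\beta^\top&0\end{smallmatrix}\right)$ with positive first entry. For a small *imbalance* $\ell$, Lemma 5 gives an orbit of the smooth flow with
$$Z^\ell_{\rm sm}(t)=e^{s_1t}(r\cos\ell,\ r\sin\ell)+O(e^{2s_1t}).$$
By uniqueness and the symmetries, it has $Y=0$. The orbit $Z^0=Z^0_{\rm sm}$ also has $\tilde\theta=0$, and it satisfies
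$$\dot p=c^\top\hat\Sigma(b-pc),\qquad \dot c=p\,\hat\Sigma(b-pc),\qquad p=|c| .$$

Both coordinates of $c$ stay positive. For $t\ge0$ the loss is bounded away from $\mathcal L_0$, so $p$ is bounded below. The gradient in $c$ then forces exponential decay of $pc-b$. Thus $Z^0$ converges exponentially to the point $Z_*$ with $p_*=|b|^{1/2}$ and $c_*=b/p_*$. The direction $c/|c|$ stays in a compact subset of the open positive quadrant.

Let $(p',c')$ be the derivative of $(\tilde p,\tilde c)$ with respect to $\ell$ at $\ell=0$.

**Lemma 7.** *Every open interval of sufficiently negative times contains a time $t_0$ for which some $\xi\perp c(t_0)$ satisfies:*

1. *$\xi^\top c(t)/|c(t)|$ vanishes only at $t_0$, has nonzero derivative there, and has nonzero limits at $\pm\infty$;*
2. *$\xi^\top c'(t_0)>0$.*

*Proof.* Put $\hat c_i=c_i/(\Sigma_{ii}b_i)$ and $S=1-\hat c_1/\hat c_2$. The number $S$ parametrizes the direction of $c$. From $\dot{\hat c}_i=p-\Sigma_{ii}p^2\hat c_i$ we get
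$$\dot S=\frac p{\hat c_2}\big((1-K^{-4})p\hat c_1-S\big).$$
As $t\to-\infty$, we have $S\to0$ and $p/\hat c_2\to s_1$. So $S(t)$ is a weighted average of past values of $(1-K^{-4})p\hat c_1$, a function that is positive everywhere and strictly increasing near $-\infty$. Hence $S>0$ everywhere and $\dot S>0$ near $-\infty$. Also $S(\infty)=1-K^{-4}>0$. Every sufficiently small positive level is therefore crossed exactly once, and transversally. This proves item 1 for all sufficiently negative $t_0$.

Linearizing the smooth flow and the balance condition gives
$$\dot c'=p'\hat\Sigma(b-pc)-\rho^2p\,\hat\Sigma(pc'+p'c),\qquad pp'=c^\top c' .$$
Suppose that $c'=\phi(t)c$ on an interval. Then $p'=\phi p$ and $\dot\phi\,c=-2\rho^2\phi p^2\hat\Sigma c$. Since $c$ is not an eigenvector of $\hat\Sigma$, we get $\phi=0$ there. By uniqueness for linear equations, $(p',c')$ vanishes identically. This contradicts its asymptotics at $-\infty$. So every interval contains a time at which $c'$ is not parallel to $c$, and item 2 follows by choosing the sign of $\xi$. ∎

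Fix $t_0$ and the direction of $\xi$. Its length is chosen in B.3.

### B.2 The Saddle

At a point with $\tilde\theta=0$ and $Y=0$, the $Y$-block of $-\nabla^2\mathcal L_{\rm sm}$ is $\operatorname{diag}(J_1,J_\rho)$, where
$$J_\rho=\begin{pmatrix}-\rho^2c^\top\hat\Sigma c&1\\1&-\rho^2p^2\Sigma_{33}\end{pmatrix}. \tag{7}$$
There is no coupling to the other six coordinates.

At $Z_*$ we have $c_*^\top\hat\Sigma c_*=2/p_*^2$ and $p_*=K(1+o(1))$ as $K\to\infty$. Hence $J_\rho$ has top eigenvalue $\lambda=1-O(K^{-2})>0$, with a positive unit eigenvector $r_*$ whose entries have ratio $1+O(K^{-2})$. We regard $r_*$ as a vector in the $(q,d)$ coordinates. Note that $J_1\preceq J_\rho$.

In the other six coordinates, $Z_*$ is a zero of the residual map $(pc+\tilde p\tilde c-b,\ p\tilde c+\tilde pc)$, whose differential has rank four. That block of the Hessian is thus positive semidefinite. Its kernel consists of the two neuron-rescaling directions, which are normal to the balanced manifold. Consequently:

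- $\lambda$ is the largest eigenvalue of $-\nabla^2\mathcal L_{\rm sm}(Z_*)$;
- $Z_*$ is exponentially stable within the part of the balanced manifold where $Y=0$.

Let $U(\tau)=Z_*+e^{\lambda\tau}r_*+O(e^{2\lambda\tau})$ be the smooth orbit given by Lemma 5. The composition of the two symmetries fixes $Z_*$ and $r_*$, so it fixes $U$. Hence $U$ is a pair of the form $z_\pm=(\pm p,q;\pm c,d)$.

### B.3 From the Saddle to the Spurious Minimum

We continue $U$ under the true dynamics on the base dataset. For a pair of the above form, put
$$u_1=\sqrt2c_1,\qquad u_2=\sqrt2K^{-2}c_2,\qquad v=K^{-3}d .$$
The pre-activations on the four points $x^\circ_\mu$ are $v\pm u_i$. When $u_i,v>0$, the corresponding values of $g$ are
$$\big(\pm p\min(u_i,v),\ q\max(u_i,v)\big). \tag{8}$$
Substitution shows that the pair solves (2) whenever
$$\begin{aligned}
\dot p&=\langle(\sqrt2-pu_i)u_i\rangle-\rho^2p\,\langle\min(u_i,v)^2\rangle,\\
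\dot u_i&=\Sigma_{ii}\big[\sqrt2p-\big(p^2+\rho^2(\chi_ip^2+(1-\chi_i)q^2)\big)u_i\big],\\
\dot q&=d-q\big(v^2+\rho^2\langle\max(u_i,v)^2\rangle\big),\\
\dot d&=q-K^{-6}d\big(q^2+\rho^2\langle\chi_iq^2+(1-\chi_i)p^2\rangle\big).
\end{aligned} \tag{9}$$
Here averages are over $i=1,2$. We have $\chi_i=0$ if $v<u_i$, $\chi_i=1$ if $v>u_i$, and $\chi_i\in[0,1]$ at equality. This inclusion is upper semicontinuous with compact convex values, so it has solutions. Let $z^\circ(\tau)$ be one that agrees with $U$ near $-\infty$.

**Lemma 8.** *For large $K$, the solution $z^\circ$ converges to a pair with $p,q>0$, $v>u_i\ge0$ and $M=B/\omega$. At every time, either no pre-activation vanishes, or $q>p$ and $a_\pm^\top g(x^\circ_\mu)\ge0$ for all $\mu$.*

*Proof.* We claim that, until $v$ reaches $4/K$,
$$K/2\le p\le2K,\qquad 0<u_i\le3/K,\qquad d/2\le q\le2d. \tag{10}$$
These inequalities hold strictly near $-\infty$, where $u_i\to\sqrt2/p_*$. We show that none of them can be the first to fail.

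*Bounds on $u_i$.* By (9), $\dot u_i>0$ at $u_i=0$. Since $\sqrt2<3/2$, also $\dot u_i<0$ at $u_i=3/K$.

*Bounds on $q/d$.* We have $\dot q=d-O(K^{-2})q$ and $\dot d=q-O(K^{-2})d$, with absolute constants. So $\frac{d}{d\tau}(q/d)=1-(q/d)^2+O(K^{-2})$, which preserves the bounds. Moreover $\dot q\ge q/3$ and $\dot d\ge d/3$.

*No kink while $q\le2K$.* In this range $\dot u_i\ge\Sigma_{ii}(K/\sqrt2-8K^2u_i)$. Hence $u_i\ge1/(12K)>4K^{-2}\ge v$.

*Bounds on $p$.* Throughout, $|\dot p|=O(1/K)$. While $d\le1$ the flow is smooth, and the loss is at most $\mathcal L(Z_*)=K^6/2$. On the other hand,
$$\mathcal L\ge\tfrac12\langle(\sqrt2-pu_i)^2\rangle+\tfrac12(K^3-qv)^2\ge\tfrac12\langle(\sqrt2-pu_i)^2\rangle+\tfrac12K^6-qd .$$
So $|\sqrt2-pu_i|=O(d)$ and $|\dot p|=O(d/K)$ while $d\le1$. Since $\dot d\ge d/3$ and $d\le4K^2$, the total change in $p$ is $O(K^{-1}\log K)$. This proves (10).

Thus $v$ reaches $4/K$ at a finite time. From then on, while $v>u_i$, system (9) reads
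$$\dot p=\langle(\sqrt2-\omega pu_i)u_i\rangle,\quad \dot u_i=\Sigma_{ii}p(\sqrt2-\omega pu_i),\quad (\dot q,\dot d)=(1-\omega K^{-6}qd)(d,q).$$
The convex set $\{p\ge\sqrt2K/(3\omega),\ 0\le u_i\le3/K\}$ contains the current state. It is invariant, because the field does not point outward on any face. Initially $\omega K^{-6}qd\le64/K^2<1$, so $q$ and $d$ increase and converge, with $qd\to K^6/\omega$.

Hence $v-u_i\ge1/K$ at all later times. Since $p$ is bounded below, $pc-b/\omega$ decays exponentially and $(p,c)$ converges, as in B.1.

A pre-activation can vanish only during the phase (10), at a time when $q>2K\ge p$. At such a time, (8) gives $a_\pm^\top g\ge q^2\max(u_i,v)-p^2\min(u_i,v)\ge0$. ∎

Choose $|\xi|$ so small that both limiting neurons have positive inner product with $(\xi,1)$. By Lemma 7, $\xi^\top c_*\neq0$. We can therefore choose $\tau_0$ such that $U(\tau)$, for $\tau\le\tau_0$, is opposed with a uniform margin on the base points and on $(\xi,1)$.

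**Lemma 9.** *There is $\delta>0$ such that, on the dataset (5) with $\kappa\le\delta$, every trajectory of any width that starts $\delta$-close to $U(\tau_0)$ is trapped.*

*Proof.* Fix $\tau_1$ such that $z^\circ(\tau_1)$ is within half the radius of Lemma 6 of its limit. That radius is uniform for small $\kappa$. On $[\tau_0,\tau_1]$, let $\Delta=\max_h|z_h-z^\circ_{\iota(h)}|$.

All terms of (2) other than the signs are locally Lipschitz, and $x_5$ contributes $O(\kappa^2)$. Marking reference quantities by $\circ$, we obtain, while $\Delta\le1$,
$$\tfrac12\tfrac{d}{d\tau}|z_h-z^\circ_{\iota(h)}|^2\le C(\Delta^2+\delta)-\frac{\rho^2}4\sum_{\mu\le4}a^{\circ\top}g^\circ(x^\circ_\mu)\,\big(\pi_h(x_\mu)-\pi^\circ(x_\mu^\circ)\big)\big(w_h^\top x_\mu-w^{\circ\top}x_\mu^\circ\big).$$
The product of the last two factors is non-negative, because the sign is monotone. If $q\ge p$, the first factor is non-negative by (8). On the compact set of times with $q\le p$, the reference pre-activations are bounded away from zero by Lemma 8. There the signs agree, provided $\Delta$ and $\delta$ are small.

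In both cases the sum can be dropped. Grönwall's inequality gives $\Delta(\tau_1)\le C\sqrt\delta$, and Lemma 6 applies. ∎

Now fix $\kappa\le\delta$ so small that the margins of $U$ (for $\tau\le\tau_0$) and of the direction of $Z^0$ on the base points persist on $x_1,\dots,x_4$. This completes the choice of the dataset.

### B.4 The Effect of the Imbalance

Let $\ell>0$ be small. By Lemmas 5 and 7, on $(-\infty,t_0-1]$ the neurons of $Z^\ell_{\rm sm}$ are opposed on all data, with pre-activations of modulus at least $e^{s_1t}/C$. Let $Z^\ell$ be a true trajectory that agrees with $Z^\ell_{\rm sm}$ there. Constants below do not depend on $\ell$.

**Lemma 10.** *There are times $T_\ell\le C\log(1/\ell)$ such that $Z^\ell(T_\ell)\to U(\tau_0)$ as $\ell\downarrow0$. On $[t_0-1,T_\ell]$ the orbit is uniformly bounded. Its pre-activations have modulus at least $1/C$, except for the two on $x_5$ in a fixed neighborhood of $t_0$. In that neighborhood, these two are monotone with speed at least $1/C$, and their sum is $O(\ell)$.*

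*Proof.* **Part 1: crossing $x_5$.** The last term of (6) has subgradients of size $O(|\tilde\theta|)$. Grönwall's inequality therefore gives $Z^\ell-Z^0=O(\ell)$ on each bounded time interval, and the same bound for the velocities. By Lemma 7, on such an interval the neurons can fail to be opposed only on $x_5$, and only during $I=[t_0-C\ell,t_0+C\ell]$.

Put $\bar u=\bar w^\top x_5$ and $\tilde u=\tilde w^\top x_5$. On $I$,
$$\tilde u=\nu_1\ell+O(\ell^2),\qquad \dot{\tilde u}=O(\ell),\qquad \dot{\bar u}=\nu_2+O(\ell),$$
where $\nu_1=\kappa\xi^\top c'(t_0)>0$ and $\nu_2=\kappa\xi^\top\dot c(t_0)\ne0$. So $|\bar u|\le|\tilde u|$ on a single interval, of length $2\nu_1\ell/|\nu_2|+O(\ell^2)$. On that interval, the last term of (6) adds the following to the velocities:

- $\frac{\rho^2}4p(t_0)^2\tilde u\,x_5+O(\ell^2)$ for $\tilde w$;
- $-\frac{\rho^2}4p(t_0)^2\bar u\,x_5+O(\ell^2)$ for $\bar w$;
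- $O(\ell^2)$ for the output weights.

Since $\bar u$ sweeps between $\pm\nu_1\ell+O(\ell^2)$ at speed $|\nu_2|+O(\ell)$, its integral is $O(\ell^3)$. The difference between the smooth fields at $Z^\ell$ and $Z^\ell_{\rm sm}$ also integrates to $O(\ell^3)$ over $I$. At the right endpoint $t_1$ of $I$, we conclude that
$$Z^\ell(t_1)=Z^\ell_{\rm sm}(t_1)+\ell^2\big(\nu_3x_5\text{ in the }\tilde w\text{ coordinates}\big)+O(\ell^3),\qquad \nu_3=\frac{\rho^2p(t_0)^2\nu_1^2}{2|\nu_2|}>0. \tag{11}$$
In particular, $Y(t_1)=\ell^2Y_0+O(\ell^3)$ with $Y_0=(0,0,0,\nu_3\kappa)$.

**Part 2: passing the saddle.** We use balancedness to eliminate $p$ and $\tilde p$, and put $X=(c,\tilde c)$. Near the closure of $\{Z^0(t):t\ge t_0\}$, the symmetry $Y\mapsto-Y$ gives the smooth flow the form
$$\dot X=F(X)+O(|Y|^2),\qquad \dot Y=\big(Q(X)+O(|Y|^2)\big)Y .$$
By B.2, the orbit $X^0(t)$ converges to an exponentially stable zero $X_*$ of $F$. Let $\Psi$ be the propagator of $Q(X^0(t))$. Since $Q(X^0(t))-Q(X_*)$ is integrable, $\|\Psi(t,t')\|\le Ce^{\lambda(t-t')}$ for $t\ge t'\ge t_0$.

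The off-diagonal entries of (7) are positive, so $\Psi(t,t_0)Y_0$ stays in the non-negative quadrant of the $(q,d)$ plane. There its norm is comparable to its component along $r_*$. The logarithmic derivative of that component is thus $\lambda$ plus an integrable function. The orthogonal component has a smaller exponential rate. Hence
$$e^{-\lambda t}\Psi(t,t_0)Y_0\to\nu_4r_*,\qquad \nu_4>0. \tag{12}$$

Put $\eta(t)=\ell^2e^{\lambda t}$. As long as $|Y|\le C_1\eta$ and $\eta\le\eta_0$, variation of constants gives, in turn,
$$|X-X^0|\le C\big(\ell e^{-t/C}+C_1^2\eta^2\big),\qquad |Y-\ell^2\Psi(t,t_0)Y_0|\le CC_1\eta\,(\ell+C_1^2\eta^2). \tag{13}$$
Choose $C_1$ large, then $\eta_0$ and $\ell$ small. The second estimate strictly improves the assumption $|Y|\le C_1\eta$. Also the neurons remain opposed: on bounded intervals by Part 1, and later because the orbit is near $Z_*$. So (13) holds for the true trajectory until $\eta=\eta_0$.

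Define $T'_\ell$ by $\nu_4\eta(T'_\ell)=1$. By (12) and (13), for sufficiently negative $\tau$, every subsequential limit of $Z^\ell(T'_\ell+\tau)$ solves the smooth flow and equals $Z_*+e^{\lambda\tau}r_*+O(e^{2\lambda\tau})$. By Lemma 5, this limit is $U$. Since $U$ is opposed up to $\tau_0$, continuous dependence extends the convergence up to $\tau_0$.

Take $T_\ell=T'_\ell+\tau_0$. The claims about pre-activations follow from Part 1 and the margins of $Z^0$ and $U$. ∎

### B.5 From Random Initialization to Two Neurons

**Initialization.** Let $\zeta_h=r^\top\theta_h(0)$. These are independent centered Gaussians with a common variance. Define $T$, the masses, the labels and the imbalance by
$$e^{-2s_1T}=\sum_h\zeta_h^2,\qquad m_h=\zeta_h^2e^{2s_1T},\qquad \iota(h)=\operatorname{sign}\zeta_h,\qquad \sin2\ell=\sum_h\iota(h)m_h .$$
With probability tending to one, on an event that does not depend on $\varepsilon$,
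$$\varepsilon/C\le e^{-s_1T}\le|\theta(0)|\le C\varepsilon,\qquad \max_h\frac{|\theta_h(0)|}{|\zeta_h|}\le H^2,\qquad H^{-1}\le|\ell|\le H^{-1/3}.$$
The three statements follow from the law of large numbers, a union bound and the central limit theorem, respectively. Replacing $\theta$ by $-\theta$ if necessary, we assume $\ell>0$. This only exchanges the two halves of the dataset in the conclusion.

Shift time so that training starts at $-T$. The two groups have masses $m_\pm=(1\pm\sin2\ell)/2$. Let $z^\ell_\pm$ be the neurons of $Z^\ell$ divided by $\sqrt{m_\pm}$, so that $z^\ell_\pm=\pm e^{s_1t}r+O(e^{2s_1t})$. Put $\Delta(t)=\max_h|z_h-z^\ell_{\iota(h)}|$.

**Early phase.** By (2) and (3), $\dot z_h=(A_0+E_h)z_h$ with $\|E_h\|\le C|\theta|^2\le Ce^{2s_1t}$. So for $t\le0$, Duhamel's formula gives
$$|z_h(t)-e^{A_0(t+T)}z_h(-T)|\le CH^2e^{3s_1t}.$$
The vector $e^{s_1T}z_h(-T)$ equals $\iota(h)r$ plus an orthogonal vector of norm at most $H^2$. All other eigenvalues of $A_0$ are at most $s_2$. Therefore, at $t=-T/2$,
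$$e^{-s_1t}\Delta(t)\le CH^2\varepsilon^{\gamma_1},\qquad \gamma_1=\frac{s_1-s_2}{2s_1}. \tag{14}$$

On $[-T/2,t_0-1]$, every neuron has the same signs as its reference while $e^{-s_1t}\Delta$ is small. In that case $\dot\Delta\le(s_1+Ce^{2s_1t})\Delta$. So, if the right side of (14) is small, (14) persists up to $t_0-1$ with a larger constant.

**Late phase.** For $t\le T_\ell$, let $\bar\Delta(t)=\sup_{[t_0-1,t]}\Delta$, and suppose it is small. By Lemma 10, a neuron can disagree in sign with its reference only on $x_5$, and only for a total time $C\bar\Delta$. At such times both reference pre-activations on $x_5$ are $O(\ell+\bar\Delta)$, and hence so is the reference value of $g(x_5)$. Integrating (2) gives
$$\bar\Delta(t)\le\Delta(t_0-1)+C\int_{t_0-1}^t\bar\Delta+C\big(\ell+\bar\Delta(t)\big)\bar\Delta(t).$$
We absorb the last term into the left side. Since $T_\ell\le C\log H$, Grönwall's inequality yields
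$$\bar\Delta(T_\ell)\le H^{C_2}\varepsilon^{\gamma_1}$$
for a constant $C_2\ge2$ and all large $H$.

Take $\gamma=\gamma_1/(C_2+1)$. If $H\le\varepsilon^{-\gamma}$, this bound is at most $1/H$, which justifies the smallness assumptions. By Lemma 10, for large $H$ the state at time $T_\ell$ is $\delta$-close to $U(\tau_0)$. Lemma 9 completes the proof. ∎

## C An Open Set of Datasets

*Proof of Theorem 2.* Take $K=2$. Replace the third coordinate of the base points by $1$, and the entry $K^6$ of $B$ by $1$. This changes neither $\beta$ nor B.1.

Now $\det J_\rho=2\rho^4-1$ at $Z_*$. So $J_1$ is negative definite, while $J_\rho$ has exactly one positive eigenvalue for small $\rho$. For small $\rho>0$, the point $Z_*$ is therefore hyperbolic on the balanced manifold. Its unstable manifold consists of $U$ and its image under the involution $R:\tilde\theta\mapsto-\tilde\theta$.

**Part 1: trapping.** At $\rho=0$, the orbit $U$ has constant $(p,c)$, with $q=d$ and $\dot q=q(1-q^2)$. Its limit has $M=B$ and pre-activations $1\pm\sqrt2/17^{1/4}>0$. Fix a compact interval from which $t_0$ will be chosen. Then fix $|\xi|$ and $\tau_0$ as in B.3, uniformly over that interval.

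On bounded sets, the terms of (2) that involve $g$ are $O(\rho^2)$. We apply Grönwall's inequality against the $\rho=0$ orbit on a fixed interval $[\tau_0,\tau_1]$, followed by Lemma 6. Since $U(\tau_0)$ depends continuously on $\rho$ by Lemma 5, this proves Lemma 9 for all small $\rho$ and $\kappa$. The same argument covers all sufficiently nearby datasets. Fix such a $\rho>0$, then $t_0$, then $\kappa$.

**Part 2: escape.** Perturb $(x_1,\dots,x_5,B)$ slightly. The gap $s_1>s_2$ persists, and the saddle and its local invariant manifolds vary continuously. The saddle stays in $\{\tilde\theta=0\}$ and is attracting within the balanced part of that subspace. So $Z^0$ still converges to it. The orbit $Z^0$ still crosses only $x_5$, once and transversally, and $\nu_1>0$.

The derivation of (11) thus applies, with $|\bar a|^2$ in place of $p^2$. At the fixed time $t_2=t_0+1$, it gives
$$Z^\ell(t_2)=Z^\ell_{\rm sm}(t_2)+\ell^2V+O(\ell^3),\qquad RV=-V .$$
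Before the perturbation, (12) shows that $V$ grows under the linearized flow. So $V$ is transverse to the stable hypersurface at $Z^0(t_2)$, and it remains so after the perturbation.

The involution $R$ preserves this hypersurface and exchanges its sides. The hypersurface therefore has a smooth local defining function $\psi$ with $\psi\circ R=-\psi$. Since $Z^{-\ell}_{\rm sm}=RZ^\ell_{\rm sm}$, the function $\ell\mapsto\psi(Z^\ell_{\rm sm}(t_2))$ is odd. Hence
$$\psi(Z^\ell(t_2))=\psi_1\ell+d\psi(V)\ell^2+O(\ell^3),\qquad d\psi(V)\ne0 .$$
Whether or not $\psi_1$ vanishes, this has modulus at least $\ell^2/C$ for small $\ell>0$.

Near a hyperbolic equilibrium, the distance to the stable manifold grows exponentially and the distance to the unstable manifold decays exponentially. So $Z^\ell$ follows $Z^0$, and then comes within $o(1)$ of $U(\tau_0)$ or $RU(\tau_0)$ in time $O(\log(1/\ell))$. This is Lemma 10, up to $R$. The map $R$ negates and exchanges the two neurons, so both cases lead to the stated minimum. Appendix B.5 now applies unchanged. ∎

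## D Proofs of Sharpness

*Proof of Proposition 3.* We use a perturbation argument familiar from linear networks (Kawaguchi, 2016). Some $k$ neurons share a sign pattern $\pi$. Put $G_\pi=\langle(1+\rho\pi(x))(y-f(x))x^\top\rangle$. Stationarity gives $a_h^\top G_\pi=0$ and $G_\pi w_h=0$ for these neurons.

If their $a_h$ are linearly independent, then $G_\pi=0$. Otherwise $\sum t_ha_h=0$ for some nonzero $(t_h)$. For small $v$, replacing $w_h$ by $w_h+t_hv$ preserves $f$ on the data and gives another local minimum. Stationarity there yields $G_\pi v=0$, so again $G_\pi=0$.

Thus $y-f$ is orthogonal to $\phi(x)=(1+\rho\pi(x))Bx/\omega$. By stationarity under scaling, it is also orthogonal to $f$. Hence
$$\mathcal L\le\tfrac12\langle|y-\phi|^2\rangle=\tfrac{\rho^2}{\omega}\mathcal L_0 .\qquad∎$$

*Proof of Theorem 4.* Let $\theta^{\rm lin}$ be the linear network with the same initialization. Put $m=D+k$ and $S(t)=\sum_h\theta^{\rm lin}_h\theta_h^{{\rm lin}\top}$. By Bernstein's inequality and a net argument, with probability tending to one,
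$$\varepsilon^2I/C\preceq S(0)\preceq C\varepsilon^2I,\qquad \sup_{|v|=1}\Big|\sum_h\theta_h(0)\,|v^\top\theta_h(0)|\Big|\le\varepsilon^2H^{-1/3}. \tag{15}$$
We have $\theta_h^{\rm lin}(t)=\Phi(t)\theta_h(0)$, where $\dot\Phi=A(t)\Phi$ and $A=\left(\begin{smallmatrix}0&G\\G^\top&0\end{smallmatrix}\right)$.

The loss bounds $M$, and $W_1W_1^\top-W_2^\top W_2$ is conserved. The identity
$$|W_1W_1^\top|^2+|W_2^\top W_2|^2=|W_1W_1^\top-W_2^\top W_2|^2+2|M|^2$$
therefore gives $|\theta^{\rm lin}|\le C$. By (15), $\|\Phi\|^2\le C|\theta^{\rm lin}|^2/\varepsilon^2$. Since $\Phi$ preserves the form $|a|^2-|w|^2$, we have $\|\Phi^{-1}\|=\|\Phi\|$. Consequently $S(t)\succeq\varepsilon^4I/C$.

**Part 1: the linear network needs logarithmic time.** Gradient trajectories of a fixed polynomial that stay in a fixed ball have uniformly bounded length (Kurdyka, 1998, Theorem 2). An orthogonal change of hidden coordinates reduces the linear network to width $m$. So $A(t)$ has total variation at most $C$.

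Fix $\delta'>0$, and split $[0,\infty)$ into a bounded number of intervals on which $A$ varies by at most $\delta'/(4m)$. Consider an interval that starts at $t'$ with $\|G(t')\|\ge\delta'$. The top eigenvalue of $A(t')$ is $\|G(t')\|$. So there is $\vartheta\in[\delta'/2,\|G(t')\|)$ at distance at least $\delta'/(4m)$ from the spectrum of $A(t')$.

Put $V(z)=z^\top\operatorname{sign}(A(t')-\vartheta I)z$. On the interval, solutions of $\dot z=A(t)z$ satisfy $\dot V\ge2\vartheta V$. Starting from a top eigenvector, we find that the squared norm of the propagator is at least $e^{\delta'(t-t')}$. Thus
$$C\ge\|S(t)\|\ge e^{\delta'(t-t')}\varepsilon^4/C,$$
and the interval has length at most $C\log(1/\varepsilon)$. It follows that $\|G\|<\delta'$ at some time at most $C\log(1/\varepsilon)$. For small $\delta'$, the linear loss is then at most $\mathcal L^*+\delta/2$.

**Part 2: comparison.** By (15), $|g(x_\mu)|\le CH^{-1/3}|\theta^{\rm lin}|^2$ along the linear trajectory. Let $\Delta=|\theta-\theta^{\rm lin}|$. While $\Delta\le1$, both networks have norm at most $N(t)=C\min(1,\varepsilon e^{s_1t})$, by (3). The map from weights to $g$ is locally Lipschitz, and the signs in (2) are bounded. Hence
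$$\dot\Delta\le(s_1+CN^2)\Delta+CN^3H^{-1/3}.$$
With $t_\varepsilon=s_1^{-1}\log(1/\varepsilon)$, this gives
$$\Delta(t)\le CH^{-1/3}e^{C(t-t_\varepsilon)_+}. \tag{16}$$
If $H\ge\varepsilon^{-\Gamma}$ and $\Gamma$ is large, the right side tends to zero at the time found in Part 1. By (1), the loss is then at most $\mathcal L^*+\delta$, and it cannot increase afterwards.

**Part 3: one output.** By Parts 1 and 2, we may assume that $\varepsilon$ is below any fixed constant. At $t=t_\varepsilon-T$, Duhamel's formula gives $\theta_h^{\rm lin}=e^{A_0t}\theta_h(0)$ up to a total error $O(e^{-3s_1T})$. Using (15), the linear loss at that time is at most
$$\mathcal L_0-e^{-2s_1T}/C+C\varepsilon^2+Ce^{-4s_1T}.$$
For a large constant $T$ and small $\varepsilon$, this is below $\mathcal L_0$ by a fixed amount. From then on $|M|$, and hence $|W_2|$, is bounded below.

When $k=1$, we have $|\nabla_{W_1}\mathcal L|=|W_2||G|$, so the excess loss decays at a fixed exponential rate. It is at most $\delta/2$ by time $t_\varepsilon+C$. At that time (16) is $O(H^{-1/3})$ for every $\varepsilon$, and we conclude as in Part 2. ∎

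Part 1, with constants allowed to depend on the initialization, needs only $S(0)\succ0$. So the linear loss tends to $\mathcal L^*$ whenever the initial neurons span $\mathbb R^{D+k}$. If the neurons also come in opposite pairs, then $g=0$ along the linear trajectory. The estimate in Part 2 then gives $\Delta=0$, and the (leaky) ReLU network follows the linear network exactly.
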